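# ON THE REDUCIBILITY OF THE COLLAPSING KNAPSACK PROBLEM IN SUBQUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

**Abstract** The collapsing knapsack problem is a 0–1 knapsack problem whose capacity is a nonincreasing function of the number of packed items. If $W$ is its largest capacity, the known reductions to the 0–1 knapsack problem may produce a capacity of order $W^2$, which is also the size of the dynamic programming table. We show that the problem can be solved in less time than it takes to write this table. For $n$ items with positive integer weights, and integer profits bounded by a polynomial in $n+W$, we find an optimal packing in expected time $\tilde O(n+W^{2-\delta})$, where $\delta>0$ is a very small absolute constant. The method is a randomized reduction to many ordinary knapsack problems and $(\min,+)$-convolutions. It also gives the optimal value for every number of packed items.

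## 1. Introduction

The 0–1 knapsack problem (KP) asks for a most profitable set of items whose total weight stays within a fixed capacity. In the collapsing knapsack problem (CKP) of Posner and Guignard [12], the capacity shrinks as more items are packed. A shared channel that loses bandwidth with each additional user is an example. The problem reads

$$\begin{aligned}\text{(CKP)}\quad&\text{maximize}&&\sum_{i=1}^n c_ix_i\\ &\text{subject to}&&\sum_{i=1}^n a_ix_i\le b\Big(\sum_{i=1}^n x_i\Big),\qquad x\in\{0,1\}^n,\end{aligned}\tag{1.1}$$

where the profits $c_i$ and weights $a_i$ are positive integers, and $b(1)\ge\dots\ge b(n)\ge0$ are integers. The empty packing is allowed. We write $W=b(1)$, and $\tilde O$ hides factors polylogarithmic in $n+W$.

Fayard and Plateau [7] gave an exact algorithm for CKP. Pferschy, Pisinger and Woeginger [11] gave an $O(n^2W)$ dynamic program and a reduction to KP. Iida and Uno [9] made the coefficients of that reduction as small as its form permits. The purpose of such a reduction is to let CKP benefit from every advance on KP.

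There has now been a major advance. Alman and Vassilevska Williams [2] computed $(\min,+)$-convolution in truly subquadratic time, and KP with polynomially bounded data can consequently be solved in time $\tilde O(n+W^{1.84})$ [5, 13]. The existing reductions do not carry this over to CKP. If up to $m$ items can be packed, the capacity in [9] is of order $mW$, and $m$ may be of order $W$. Even an algorithm linear in the capacity would then take quadratic time. Solving one KP for each cardinality gives $\tilde O(n+W^{2.84})$. Grouping items of equal weight, in the manner of [3, 10], gives $\tilde O(n+W^2)$, the size of the table indexed by cardinality and weight. We know of no better earlier bound in terms of $n$ and $W$.

In the next section we break this quadratic bound, for polynomially bounded profits and with a randomized algorithm that is always correct. Unlike the reductions in [9, 11], ours makes many calls to its subroutines and relies on the monotonicity of $b(\cdot)$.

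## 2. A Subquadratic Reduction

Let $f(k,z)$ be the largest profit of exactly $k$ items of total weight at most $z$, or $-\infty$ if there are no such items. The reductions in [9, 11] are built on the following KP, where $A>z\ge0$ and $C>\sum_i c_i$:

$$\text{maximize }\sum_i(c_i+C)x_i\quad\text{subject to }\sum_i(a_i+A)x_i\le kA+z,\quad x\in\{0,1\}^n.\tag{2.1}$$

More than $k$ items do not fit, and fewer than $k$ earn less than $kC$. Hence the optimal value is $kC+f(k,z)$ if $f(k,z)$ is finite, and less than $kC$ otherwise.

We use the following deterministic results, always on integers bounded by a polynomial in $W$.

**Theorem (known results).**

- (a) The $(\min,+)$- or $(\max,+)$-convolution of two sequences of length $m$ takes time $\tilde O(m^{1.84})$. The exponent $1.834$ is due to Liu; see [13, Section 1.1].
- (b) An optimal packing for a KP with weights $O(W)$ and any capacity is found in time $\tilde O(n+W^{1.84})$ [13, Theorem 1.2].
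- (c) The optimal values of a KP for all capacities up to $B$ take time $\tilde O(n+B^{1.84})$ [4, Theorem A.1], [5, Section 9.3].
- (d) A $(\max,+)$-convolution with a concave sequence takes linear time [1, 3].
- (e) Feasibility of two linear equations in $h$ bounded integer variables, with coefficients at most $h$ in absolute value, is decided in time $\tilde O(h^7)$ [6].

Our result is as follows.

**Theorem 1.** *Suppose that $b(\cdot)$ is nonincreasing and the profits are bounded by a polynomial in $n+W$. Then all values $f(k,b(k))$, $1\le k\le n$, and an optimal solution of (1.1) can be computed in expected time $\tilde O(n+W^{2-\delta})$, where $\delta=1/1540000$. The output is always correct.*

We begin with some normalization. Round $W$ up to a power of two. Only $k\le W$ matters, and only the $\lfloor W/a\rfloor$ most profitable items of each weight $a$ need be kept. Put $v_a=(1,a)$, and let $T_R(j,z)$ be defined like $f(j,z)$ but for the items heavier than $R$.

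By (d), applied along each line of direction $v_a$, all items of weight $a$ can be inserted into a two-dimensional table in time linear in its size. Doing so for $a=W,W-1,\dots,1$ costs $\sum_a O(W^2/a)$, which is the quadratic bound mentioned above. We may therefore assume that the original $n$ is at most $W^2$ and that $W$ exceeds a large constant. From now on $n=\tilde O(W)$ counts the kept items.

Replace $c_i$ by $(n+1)^2W^8c_i+W^8i+\varepsilon_i$, with independent uniform $\varepsilon_i\in\{0,\dots,W^8-1\}$. The original optimal values are recovered by integer division. The items of weight $a$ now have distinct profits $c_{a,1}>c_{a,2}>\cdots$, in an order that does not depend on the $\varepsilon_i$.

A *packing* is now a vector $x$ that takes the best $x_a$ items of weight $a$. Its profit $c(x)$ is a sum of strictly concave functions of the $x_a$. It is *feasible for* $(k,z)$ if $\sum x_a=k$ and $\sum ax_a\le z$. We write $t_k=(k,b(k))$.

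Let $s$ be the largest power of two with $s^{77000}\le W$, and put

$$w=s^{11},\quad h=w^7,\quad K=h^{20},\quad \ell=W/K,\quad G=\ell/K,\quad L=h^8\ell .$$

Thus $K\le W^{1/50}$. The proof consists of five points, whose terms are defined as we reach them.

1. The table $T_w$ can be computed in expected time $\tilde O(W^2s^{-1/20})$.
2. Every optimal packing is close to one of a few *models*. This gives a list of *candidates*, spread over $O(K^2)$ *cells*.
3. A few instances of KP allow us to discard candidates without losing an optimal packing.
4. After this, only $O(K^2/h)$ cells contain a candidate.
5. Given $T_w$, each of these cells is solved in time $O(w^6\ell^2)$.

### The first point

By (2.1) with $A=W+1$ and by (c), we obtain $T_{W/s^6}$ in time $\tilde O((s^6W)^{1.84})$. It remains to pass from $T_{2R}$ to $T_R$ for each power of two $R$ with $w\le R<W/s^6$.

We work on the integer rectangle $\Omega=[0,W/R]\times[0,W]$. Replace $-\infty$ by a fixed negative integer whose absolute value exceeds every possible total profit. All entries are then finite, and infeasible entries are recognized at the end by their sign.

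The items with weights in $(R,2R]$ are inserted in passes $p=\log_2W,\dots,1,0$. Pass $p$ takes, from each weight, the items whose rank is an odd multiple of $2^p$. Thus at most one new item lies between two consecutive old items of the same weight, and at most one lies beyond either end. Within a pass, split the weights into $R/s$ intervals of length $s$. The new items of one interval form a *batch*, and we insert the batches in uniformly random order.

Let $g$ be the table before some batch. Each entry of the next table comes from a *source* $u\in\Omega$ together with the best $x_a$ batch items of each weight $a$. Define

$$\theta_a(u)=\text{the number of batch items of weight $a$ with profit}>g(u+v_a)-g(u),$$

with $\theta_a(u)=0$ unless both $u$ and $u+v_a$ are in $\Omega$. A *tie* occurs if such a difference equals the profit of a batch item.

**Lemma 1.** *Each new entry has an optimal choice with*

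$$\theta_a(u-v_a)\le x_a\le\theta_a(u)\quad\text{for every weight $a$ of the batch.}\tag{2.2}$$

*If there is no tie, every optimal choice satisfies (2.2). Moreover, $\theta_a(u)\le\theta_a(u-v_a)+1$.*

*Proof.* If $x_a<\theta_a(u-v_a)$, we gain by moving the source to $u-v_a$ and taking one more item. If $x_a>\theta_a(u)$, we lose nothing by moving it to $u+v_a$ and taking one fewer, and we gain if there is no tie. So an optimal choice with the fewest batch items satisfies (2.2), and without ties every optimal choice does.

Next take a solution attaining $g(u)$. Among the old items of weight $a$, let $o$ be the best unused profit and $o'$ the worst used one, with $o=-\infty$ or $o'=+\infty$ if there is none. Adding or removing that item shows that $\theta_a(u)$ is at most the number of batch profits above $o$, and $\theta_a(u-v_a)$ is at least the number above $o'$. These numbers differ by at most one. ∎

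We next show that the two ends of (2.2) usually agree. For the analysis only, fix the profits. Add tiny fixed real numbers to them and to the table at the start of the pass, so that distinct solutions have distinct values. A solution here is a starting point together with a set of items of the pass. Each point of $\Omega$ then has a unique best solution.

If we delete from a best solution all its items outside a given set, the remainder is best at its own endpoint among solutions using only that set. Otherwise an exchange would improve the original.

Call $u$ *live* if it is the source of a best solution after the batch, and *dead* otherwise. Let $v(I)$ be the sum of the vectors $v_a$ over the items in $I$. If two best solutions have sources $u\ne u'$ and batch items $I,I'$, then the preceding remark and uniqueness give

$$u+v(I\cap J)\ne u'+v(I'\cap J)\quad\text{for every subset $J$ of the batch.}\tag{2.3}$$

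The first half of the next lemma is a leave-one-out argument of the kind used for one-inclusion graphs [8].

**Lemma 2.** *Let $Z$ be the number of dead points at the $i$-th batch of a pass. Then $\mathbb E Z\le|\Omega|\log_2|\Omega|/i$. If there is no tie, then for each $a$ at most $5Z$ points $u$ with $u\pm v_a\in\Omega$ have $\theta_a(u-v_a)\ne\theta_a(u)$.*

*Proof.* Condition on the set of the first $i$ batches. This determines the $|\Omega|$ best solutions. Pick one uniformly, and write it as $(u_0,I_1,\dots,I_i)$, with one coordinate per batch in a fixed order. By the chain rule, the entropies of the $I_j$, each conditioned on all other coordinates, sum to at most $\log_2|\Omega|$.

Group the solutions that agree outside $I_j$. A group of size $m$ contributes $m\log_2m/|\Omega|\ge(m-1)/|\Omega|$ to the $j$-th entropy. If batch $j$ comes last, the groups correspond to the live points, so $Z$ is the sum of the numbers $m-1$. Each batch is last with probability $1/i$, which proves the first claim.

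Now let $u_1,\dots,u_m$ be the points of $\Omega$ on a line of direction $v_a$. For each live $u_j$ choose a best solution with that source, and let $x(j)$ be its number of batch items of weight $a$. The map $j\mapsto j+x(j)$ takes values in $[1,m]$. It is strictly increasing. Indeed, if $j<j'$ and $x(j)-x(j')\ge j'-j$, then $j'-j$ items of weight $a$ used only by the first solution violate (2.3). So the map misses as many values as the line has dead points.

At most $3Z$ points are dead or next to a dead point on their line. At any other interior $u_j$ where $\theta_a$ changes, (2.2) gives

$$x(j-1)\le\theta_a(u_{j-1})<\theta_a(u_j)\le x(j+1).$$

Hence a value is missed between the images of $j-1$ and $j+1$. Each missed value is charged at most twice. ∎

Call $u$ *regular* if it is live and, for every weight $a$ of the batch, $u\pm v_a\in\Omega$ and $\theta_a(u-v_a)=\theta_a(u)$.

Write the weights of the batch as $a_0+e$ with $0\le e<s$, and use the coordinates $(j,\zeta)$ with $\zeta=z-a_0j$. Indexing by $e$, we then have $v_e=(1,e)$. Tile the plane by *blocks* of $s$ rows and $s^2$ columns. The *neighbourhood* of a block extends $20s^2$ rows and $20s^3$ columns beyond it. A block is *clean* if every point of its neighbourhood is regular.

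There are two ways to process the sources in a block. Both offer values to entries of the new table, and each entry keeps its largest offer.

The *slow method* treats each source separately. It skips the source if an interval (2.2) is empty. Otherwise at most $s$ items are undecided, by Lemma 1. Their sums take $O(s^3)$ values, so dynamic programming produces all offers in time $\tilde O(s^4)$ per source.

The *fast method* is tried on every block whose neighbourhood lies in $\Omega$. Translate the block to $[1,s]\times[0,s^2)$, and let $B^+=[0,s]\times[-s,s^2)$. Compute $\eta_e(\xi)=\theta_e(0,\xi)$ for all $e$ and $|\xi|\le2s^2$. We test whether

$$\theta_e(j,\zeta)=\eta_e(\zeta-ej)\quad\text{for all }(j,\zeta)\in B^+\text{ and all }e.\tag{2.4}$$

If the test fails, we use the slow method.

If it succeeds, (2.2) leaves one choice for each source, namely $x_e=\eta_e(\zeta-ej)$. The cardinality, weight and profit of this choice each have the form $\sum_eF_e(\zeta-ej)$. With $\hat F_e=\sum_\xi F_e(\xi)Y^\xi$, this is the coefficient of $Y^\zeta$ in $\sum_e\hat F_eY^{ej}$. As in Bluestein's transform, the identity $ej=\binom{e+j}2-\binom e2-\binom j2$ shows that the last sum is $Y^{-\binom j2}$ times the coefficient of $X^j$ in

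$$\Big(\sum_e\hat F_eY^{-\binom e2}X^{-e}\Big)\Big(\sum_{i=0}^{2s}Y^{\binom i2}X^i\Big).$$

The degrees are $O(s)$ in $X$ and $O(s^2)$ in $Y$. Fast polynomial multiplication therefore gives all offers of the block in time $\tilde O(s^3)$.

**Lemma 3.** *The test (2.4) can be performed in time $\tilde O(s^4)$, and in time $\tilde O(s^{3.95})$ if the block is clean and there is no tie.*

*Proof.* Let $q_0=\lfloor s^{1/20}\rfloor$. A residue class modulo $q\le q_0$ is *flat for $e$* if $\eta_e$ is constant on it. All flat classes are found in time $O(q_0s^3)$. Say that $e$ is *covered* at $(j,\zeta)$ if $\zeta-ej$ lies in a class flat for $e$.

Fix a row $j$, a modulus $q$ and a residue $r$. Let $E$ be the set of $e$ for which the class of $r-ej$ modulo $q$ is flat. For $e\in E$ and $\zeta\equiv r$, equation (2.4) says that

$$\alpha_e\le g(j+1,\zeta+e)-g(j,\zeta)<\beta_e,$$

where $\alpha_e,\beta_e$ are consecutive batch profits, or infinite, and do not depend on $\zeta$. It therefore suffices to check that

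$$\max_{e\in E}\{g(j+1,\zeta+e)-\beta_e\}<g(j,\zeta)\le\min_{e\in E}\{g(j+1,\zeta+e)-\alpha_e\}.$$

Both sides are obtained for all $\zeta$ from $O(s)$ convolutions of length $O(s)$. By (a), all covered cases together cost $\tilde O(s\cdot q_0^2\cdot s^{2.84})=\tilde O(s^{3.94})$.

We check the uncovered cases directly, by walking along the line of each uncovered pair $(e,\xi)$. There are $O(s^4)$ such cases. For a clean block without ties we claim that, at each $u=(j,\zeta)\in B^+$, one of $e,e'$ is covered whenever $0<e'-e\le q_0$. This leaves $O(s^4/q_0)$ cases and proves the lemma.

Consider the points $u+\alpha v_e+\beta v_{e'}$ with integers $|\alpha|,|\beta|\le5s^2$. They are all regular, so on them $\theta_e$ depends only on $\beta$, and $\theta_{e'}$ only on $\alpha$. They include every $(0,\xi)$ with $|\xi|\le2s^2$ and $\xi\equiv\zeta-ej\equiv\zeta-e'j\pmod{e'-e}$. So it is enough to show that one of the two functions is constant on them.

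Otherwise there is a parallelogram $u_0,\ u_0+v_e,\ u_0+v_{e'},\ u_0+v_e+v_{e'}$ across which both change. The two differences of $g$ that define them change by the same amount,

$$g(u_0+v_e+v_{e'})-g(u_0+v_e)-g(u_0+v_{e'})+g(u_0),$$

so both functions decrease or both increase. At a regular source, a best solution uses exactly $\theta_e$ batch items of index $e$.

If both decrease, the source $u_0$ uses one item of index $e$ and one of index $e'$ that the source $u_0+v_e+v_{e'}$ does not use. If both increase, the source $u_0+v_e$ uses an item of index $e'$ that $u_0+v_{e'}$ does not, and $u_0+v_{e'}$ uses an item of index $e$ that $u_0+v_e$ does not. In either case these two items form a set $J$ violating (2.3). ∎

We now add up the cost of a batch, assuming no tie.

- Clean blocks pass the test and cost $\tilde O(|\Omega|s^{0.95})$ in all.
- Blocks whose neighbourhood comes within one step $\pm v_e$ of the outside of $\Omega$ contain $O(s^2W)$ points. They cost $\tilde O(s^6W)=\tilde O(|\Omega|)$.
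- There are $O(sZ)$ other irregular points, by Lemma 2. Each spoils $O(s^2)$ blocks, at a cost of $\tilde O(s^7)$ per block.

By Lemma 2, the expected cost of a pass is thus

$$\tilde O\big((R/s)|\Omega|s^{0.95}+s^{10}|\Omega|\big)=\tilde O(W^2s^{-1/20}),$$

since $R\ge s^{11}$ and $R|\Omega|=O(W^2)$. There are $O(\log^2W)$ passes in all.

Finally, $g$ is independent of the $\varepsilon_i$ of items not yet inserted. There are $\tilde O(W^4)$ opportunities for a tie, each of probability at most $W^{-8}$. With ties the algorithm is still correct and takes time $O(W^3)$. This proves the first point.

### The second point

For real $\lambda,\mu$ and $a\le K$, count the items of weight $a$ with profit above $\lambda a+\mu$, and round down to a multiple $y_a$ of $G$. We call $y=(y_1,\dots,y_K)$ a *model*. It depends only on the position of the line relative to the $\tilde O(K^2)$ points $(a,c_{a,iG})$. Hence there are $\tilde O(K^4)$ models, and the dual line arrangement lists them in time $\tilde O(K^6)$.

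The next lemma is a form of the usual proximity between integer and fractional optima [6].

**Lemma 4.** *If $x$ is optimal for $t_k$, then some model $y$ has $|x_a-y_a|\le2G$ for all $a\le K$.*

*Proof.* For $a\le K$ let $\alpha_a=c_{a,x_a+K}$ and $\beta_a=c_{a,x_a-K+1}$, read as $-\infty$ and $+\infty$ respectively if the item does not exist. We seek a line with $\alpha_a\le\lambda a+\mu\le\beta_a$ for all $a$. By Helly's theorem it suffices to treat three weights $a<a'<a''$. If these admit no line, then

$$(a''-a)\beta_{a'}<(a''-a')\alpha_a+(a'-a)\alpha_{a''}$$

or

$$(a''-a)\alpha_{a'}>(a''-a')\beta_a+(a'-a)\beta_{a''}.$$

In the first case, replace $a''-a$ items of weight $a'$ by $a''-a'$ items of weight $a$ and $a'-a$ items of weight $a''$. In the second case do the reverse. Cardinality and weight are preserved and the profit rises, a contradiction.

For the resulting line, the number of items of weight $a$ above it is within $K\le G$ of $x_a$. Rounding adds less than $G$. ∎

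For a model $y$ define

$$S_a(y)=y_1+\dots+y_a,\qquad P(y)=\frac1w\sum_{a\le w}S_a(y),\qquad H(y)=S_K(y)-S_h(y).$$

Two distinct lines cross at most once, so the difference of two models changes sign at most once. Its partial sums therefore rise and then fall, or fall and then rise. Writing $\Delta$ for the difference between two models, we obtain:

$$\text{if }|\Delta S_K|\le\nu,\text{ then }\Delta S_a\ge-\nu\text{ for all }a,\ \text{ or }\ \Delta S_a\le\nu\text{ for all }a.\tag{2.5}$$

A *candidate* is a pair $(k,y)$ with $|S_K(y)-k|\le3\ell$ and $H(y)\le2W/h$. It is *true* if an optimal packing for $t_k$ is within $2G$ of $y$ at every weight $a\le K$. A feasible packing has at most $\ell$ items heavier than $K$ and at most $W/h$ heavier than $h$. Since $2GK=2\ell$, Lemma 4 gives a true candidate for every feasible $t_k$.

Put $\tau(k)=k+W-b(k)$. For $k<k'$ we have

$$\tau(k')-\tau(k)=(k'-k)+(b(k)-b(k')),\tag{2.6}$$

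and both terms are nonnegative because $b(\cdot)$ is nonincreasing. The *cell* of $(k,y)$ is $(\lfloor\tau(k)/\ell\rfloor,\lfloor P(y)/\ell\rfloor)$, a point of the grid $[0,2K]\times[0,K+3]$.

### The third point

A *sample* is a point $t=(i\ell,j\ell+e)$ with integers $0\le i,j\le K$ and $0\le e<h$. For each sample $t$ and model $y$, let $V(t,y)$ be the largest profit of a packing feasible for $t$ with $|x_a-y_a|\le L$ for all $a\le h$, or $-\infty$ if there is none. These bounds merely fix some items and delete others. By (2.1) with $A=2W+1$, each $V(t,y)$ is thus given by one KP with weights $O(W)$. There are $\tilde O(K^7)$ such instances.

A *move from $y$ towards $y'$* is a nonzero integer vector $d=(d_1,\dots,d_h)$ such that

- $|d_a|\le L/2$ for all $a$, and
- if $d_a\ne0$, then $y'_a-y_a$ has the sign of $d_a$ and absolute value at least $3L$.

Its *displacement* is $\sum_ad_av_a$.

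We discard the candidate $(k,y)$ if there are a sample $t$ and a model $y'$ such that $V(t,y')\ge V(t,y)$ and some move from $y$ towards $y'$ has displacement $t-t_k$. Trying all $k,y,y',t$ with (e) takes time $\tilde O(WK^{11})$.

**Lemma 5.** *No true candidate is discarded.*

*Proof.* Let $x$ be an optimal packing for $t_k$ within $2G$ of $y$, and suppose that $t,y',d$ discard $(k,y)$. Each $x_a+d_a$ lies between $x_a$ and $y'_a$, so $x+d$ is a packing. It is feasible for $t$ and within $L$ of $y$. Hence $V(t,y')\ge V(t,y)\ge c(x+d)$.

Let $x'$ attain $V(t,y')$. Wherever $d_a\ne0$, the difference $x'_a-x_a$ has the sign of $d_a$ and absolute value at least $2L-2G>|d_a|$. So $x'-d$ is a packing feasible for $t_k$, and strict concavity gives

$$c(x+d)+c(x'-d)>c(x)+c(x').$$

As $c(x'-d)\le c(x)$, we get $c(x+d)>V(t,y')$, a contradiction. ∎

### The fourth point

A move with a given displacement exists only if a congruence holds, and the modulus depends on the two models. The following lemma deals with this dependence. For a set $D$ of weights, let $\Lambda(D)$ be the lattice generated by the $v_a$ with $a\in D$.

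**Lemma 6.** *Suppose that each of $3h^4$ objects has a point in $\mathbb Z^2$ and, for each weight $a\le h$, a colour. Suppose that any two objects differ in colour at two or more weights. Then for some two objects the difference of their points lies in $\Lambda(D)$, where $D$ is the set of weights at which their colours differ.*

*Proof.* Let $\Lambda_{m,r}=\{(\kappa,\omega):\omega\equiv r\kappa\pmod m\}$. If $m$ is the greatest common divisor of the differences within $D$ and $r\in D$, then $\Lambda(D)=\Lambda_{m,r}$.

For $m\le h$, call two objects $(m,r)$-*equivalent* if their colours agree outside $r+m\mathbb Z$ and their points agree modulo $\Lambda_{m,r}$. Choose $m$, $r$ and an equivalence class $E$ maximizing $m^4|E|$. For $m=1$ all objects are equivalent, so $|E|\ge3$.

Fix an object of $E$, and suppose that the lemma fails. For every other object of $E$, the lattice $\Lambda(D)$ of the pair is then a proper sublattice $\Lambda_{qm,r'}$ of $\Lambda_{m,r}$, with $q\ge2$ and $qm\le h$. Given $q$, there are $q$ choices of $r'$ modulo $qm$, and $q$ choices of the coset containing the other object's point. Objects making the same choices are $(qm,r')$-equivalent, so there are at most $|E|/q^4$ of them. Therefore

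$$|E|-1\le|E|\sum_{q\ge2}q^{-2}<0.65\,|E|,$$

which is false for $|E|\ge3$. ∎

**Lemma 7.** *Only $O(K^2/h)$ cells contain a candidate that is not discarded.*

*Proof.* Partition the grid into maximal progressions with step $(10h,h^{14})$. There are $O(Kh^{14})$ of them, each of length $O(h^6)$. It suffices to show that each has $O(h^5)$ occupied cells. Fix a progression, choose a surviving candidate in each occupied cell, and number these $0,1,\dots,M$ in order.

For two of them lying $\pi\ge1$ steps apart, let $\Delta$ denote the later value minus the earlier. Then

$$|\Delta\tau-10h\pi\ell|\le\ell,\qquad|\Delta S_K|\le20h\pi\ell,\qquad\Delta P\ge h^{14}\pi\ell/2.\tag{2.7}$$

The last inequality excludes the second alternative in (2.5). Hence $\Delta S_h\ge-20h\pi\ell$ and $\Delta H\le40h\pi\ell$.

Let $H^*_i$ be the value of $H$ for candidate $i$, minus $40h\ell$ times its position in the progression. Then $H_i^*$ is nonincreasing in $i$. Since $0\le H\le2W/h=2h^{19}\ell$, its total decrease is $O(h^{19}\ell)$.

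Call $i$ a *record* if $\Psi_i=H^*_i+ih^{14}\ell/8$ exceeds all earlier values of $\Psi$. The running maximum of $\Psi$ grows by at most $h^{14}\ell/8$ per record, so there are at least $M-O(h^5)$ records.

For any two records we have

$$\Delta S_h=\Delta S_K-40h\pi\ell-\Delta H^*\le-\Delta H^*<h^{14}\pi\ell/8.$$

On the other hand, by (2.7), some partial sum with index at most $w$ increases by at least $h^{14}\pi\ell/2$. So there are weights $a<a'\le h$ with

$$\Delta y_a\ge h^{13}\ell/4,\qquad\Delta y_{a'}\le-h^{13}\ell/4.\tag{2.8}$$

We claim that any $3h^5$ consecutive positions contain fewer than $3h^4$ records. This bounds the number of records, and hence $M$, by $O(h^5)$.

Suppose that they contain $3h^4$ records. For each weight up to $h$, sort the corresponding entries of their models, cut the list at every gap of at least $3L$, and colour each record by its part. Entries of different colours differ by at least $3L$. Entries of the same colour differ by less than $9h^4L\le h^{13}\ell/4$. By (2.8), any two records therefore differ in colour at their weights $a$ and $a'$.

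Lemma 6 now gives records $(k,y)$ and $(k',y')$, in this order, with $t_{k'}-t_k\in\Lambda(D)$. Here $D$ contains $a$ and $a'$, and $y,y'$ differ by at least $3L$ at every weight in $D$.

Round both coordinates of $(t_k+t_{k'})/2$ down to multiples of $\ell$. Since $\Lambda(D)=\Lambda_{m,r}$ with $m<h$, adding a suitable $(0,e)$ gives a sample $t\equiv t_k\pmod{\Lambda(D)}$. Both $t-t_k$ and $t_{k'}-t$ then lie in $\Lambda(D)$, and they are within $\ell$ of $(t_{k'}-t_k)/2$ in each coordinate. We show that any such vector is the displacement of a move from $y$ towards $y'$.

Write the vector as $\sum_{p\in D}d_pv_p$ with integers $d_p$. Because

$$(a'-a)v_p=(a'-p)v_a+(p-a)v_{a'},$$

we may arrange that each $d_p$ with $p\ne a,a'$ is zero or has the required sign, and that $|d_p|<h$. These terms contribute at most $h^3\le\ell$ to each coordinate. The remainder $(\kappa,\omega)$ is therefore within $2\ell$ of $(t_{k'}-t_k)/2$, and

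$$d_a=\frac{a'\kappa-\omega}{a'-a},\qquad-d_{a'}=\frac{a\kappa-\omega}{a'-a}.$$

By (2.6) and (2.7), both numerators are at least $\Delta\tau/2-4h\ell>0$ and at most $h\Delta\tau\le30h^7\ell\le L/2$. Thus $d$ is a move, with the signs required by (2.8).

We now have a move from $y$ towards $y'$ with displacement $t-t_k$. Negating the other move gives one from $y'$ towards $y$ with displacement $t-t_{k'}$. Whichever way $V(t,y)$ and $V(t,y')$ compare, one of the two candidates was discarded. This is a contradiction. ∎

### The fifth point

Take an occupied cell and a candidate $(k^\circ,y^\circ)$ in it. Any candidate $(k,y)$ of the same cell has $|\Delta S_K|\le7\ell$ and $|\Delta P|\le\ell$. By (2.5), $|\Delta S_a|\le8w\ell$ for $a\le w$. If $(k,y)$ is true, its optimal packing therefore satisfies

$$|x_a-y^\circ_a|\le17w\ell\qquad(a\le w).\tag{2.9}$$

For every $k$ with $\lfloor\tau(k)/\ell\rfloor=\lfloor\tau(k^\circ)/\ell\rfloor$, we compute the best packing for $t_k$ subject to (2.9). These $t_k$ lie in a square of side $\ell$. After fixing the items forced by (2.9), all table entries involved lie in a rectangle with $O(w^2\ell)$ rows and $O(w^3\ell)$ columns. Copy this rectangle from $T_w$, with $-\infty$ at infeasible points, and insert the $w$ remaining weights by (d). This takes time $O(w^6\ell^2)$.

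Every finite value so obtained belongs to a feasible packing. By Lemmas 4 and 5, the largest value obtained for $k$ is $f(k,b(k))$. One more instance of (2.1), for the best $k$, gives an optimal solution of (1.1).

**Example.** The role of monotonicity can be seen with weights $1$ and $3$. If the capacity collapses from $t_k=(4,10)$ to $t_{k'}=(5,9)$, the difference is $(1,-1)=2v_1-v_3$. It adds light items and removes a heavy one, which is the sign pattern (2.8). If the capacity instead expands from $(4,10)$ to $(6,14)$, the difference is $v_1+v_3$. It has the wrong signs, and the proof of Lemma 7 does not apply.

Finally, we collect the running times, apart from $\tilde O(n)$ for reading and sorting the input.

| Step | Time |
|---|---|
| The table $T_w$ | $\tilde O(W^2s^{-1/20})$, expected |
| The models | $\tilde O(K^6)$ |
| The values $V(t,y)$ | $\tilde O(K^7W^{1.84})\le\tilde O(W^{1.98})$ |
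| Discarding candidates | $\tilde O(WK^{11})\le\tilde O(W^{1.22})$ |
| The occupied cells | $O(K^2h^{-1}w^6\ell^2)=O(W^2/w)$ |

The first line dominates, and $s=\Theta(W^{1/77000})$. This proves Theorem 1. ∎

Since the optimum is found for every cardinality, the same bound holds when an arbitrary reward or cost depending on the number of packed items is added to (1.1). The constant $\delta$ has not been optimized and is far too small to matter in practice. Whether CKP can be solved with the same exponent as KP remains open.

## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, and R. Wilber: Geometric applications of a matrix-searching algorithm. *Algorithmica*, **2** (1987) 195–208.

[2] J. Alman and V. Vassilevska Williams: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026).

[3] K. Axiotis and C. Tzamos: Capacitated dynamic programming: faster knapsack and graph algorithms. *Proceedings of ICALP* (2019).

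[4] T.M. Chan: Derandomizing pseudopolynomial algorithms for subset sum. arXiv:2601.01390 (2026).

[5] L. Chen, Y. Mao, and G. Zhang: Bounded integer programming via min-plus convolution. arXiv:2611.24386 (2026).

[6] F. Eisenbrand and R. Weismantel: Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, **16** (2020) 5:1–5:14.

[7] D. Fayard and G. Plateau: An exact algorithm for the 0-1 collapsing knapsack problem. *Discrete Applied Mathematics*, **49** (1994) 175–187.

[8] D. Haussler, N. Littlestone, and M.K. Warmuth: Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, **115** (1994) 248–292.

[9] H. Iida and T. Uno: A short note on the reducibility of the collapsing knapsack problem. *Journal of the Operations Research Society of Japan*, **45** (2002) 293–298.

[10] W. Li and J. Lee: A faster FPTAS for knapsack problem with cardinality constraint. arXiv:1902.00919 (2020).

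[11] U. Pferschy, D. Pisinger, and G.J. Woeginger: Simple but efficient approaches for the collapsing knapsack problem. *Discrete Applied Mathematics*, **77** (1997) 271–280.

[12] M.E. Posner and M. Guignard: The collapsing 0–1 knapsack problem. *Mathematical Programming*, **15** (1978) 155–161.

[13] H. Zhou: Bounded knapsack in truly subquadratic time. arXiv:2611.15792, version 2 (2026).
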